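\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,parskip}
\usepackage[textwidth=16cm,textheight=23.5cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\mc}{\mathcal}
\newcommand{\bW}{\mathbf W}
\newcommand{\1}{\mathbf 1}

\begin{document}

\title{Extended mean-field games with singular controls and non-linear jump impact under weak coercivity and common noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
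\maketitle

\begin{abstract}
We prove the existence of weak equilibria for extended mean-field games with multi-dimensional singular controls, a bounded state-dependent jump impact and common noise, for dynamics that are Lipschitz in the state. Denkert and Horst obtained equilibria without common noise when jumps are monotone and path-independent and the control is penalised at an order $p>2$ that dominates all other rewards. We remove both conditions on the jumps and admit every order $p>0$, which includes purely proportional control costs. Gains and the mean-field interaction may grow at the same order as the penalty if their leading constants are small relative to it. An example shows that this condition cannot be omitted. Holding costs may grow faster than the penalty if players can always jump back to moderate states and the drift and volatility grow slowly enough in the control and the law. The key step is a reverse Chebyshev inequality for approximate equilibria. It also shows that all equilibria have uniformly bounded moments of some order greater than $p$.
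\end{abstract}

\section{Introduction}

Mean-field games (MFGs), which go back to Huang, Malham\'e and Caines \cite{HMC} and Lasry and Lions \cite{LL}, describe the equilibria of a large population through the control problem of one representative player. In models of irreversible investment, inventory management or trading with transaction costs, this player can move her state instantaneously, and her control is a non-decreasing process $\xi$. If the population is also exposed to a common noise $B$, the game for the state/control pair $Z=(X,\xi)$ formally reads
\begin{equation}\label{formal}
\begin{cases}
1.&\text{fix a random measure flow }(\mu_t)_{t\in[0,T]},\\
2.&\text{maximise }\E\big[g(\mu_T,Z_T)+\int_0^Tf(t,\mu_t,Z_t)dt-\int_0^Tc(t,Z_t)d\xi_t\big]\text{ subject to}\\
&dX_t=b(t,\mu_t,Z_t)dt+\sigma(t,\mu_t,Z_t)d(W,B)_t+\gamma(t,Z_t)d\xi_t,\quad Z_{0-}=(x_{0-},0),\\
3.&\text{require that $\mu_t$ be the law of the optimal $Z_t$ given the common information.}
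\end{cases}
\end{equation}

The general existence results for such games use the compactification method of Lacker \cite{La} and have no common noise. Fu and Horst \cite{FH} treat state-independent impact with a superlinearly coercive terminal cost. Fu \cite{Fu} treats constant impact and interaction through the controls, with either finite fuel or coercivity of order at least two. Both papers also allow regular controls, which we do not consider.

The closest work is that of Denkert and Horst \cite{DH}, where $\gamma$ and $c$ depend on $Z$. Their main theorem \cite[Theorem 2.8]{DH} needs three structural hypotheses. The state must move monotonically during a jump. The end point of a jump must not depend on the order in which the components of $\xi$ are used. Finally, $g$ must contain a penalty $-|\xi|^p$ with $p>2$, while the other rewards grow at most quadratically. For an auxiliary game of parametrisations they do not need the second hypothesis \cite[Theorem 4.1]{DH}.

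These coercivity conditions exclude the cost structure of classical singular control, in which the only charge for using the control is a fixed price per unit. MFGs with such costs have been solved in specific models, for instance in \cite{GX,CDGL,ACF}; see \cite{CS} for stationary games and \cite{ACF} for a recent review. Common noise has been included under submodularity \cite{DFFN} and through a representation theorem for one-dimensional controls \cite{HTZ}.

Our main result, Theorem \ref{main}, contains that of \cite{DH} and extends it in three ways.
\begin{enumerate}[label=(\roman*)]
\item The penalty may have any order $p>0$, and the case $p=1$ covers proportional costs. The interaction need only be continuous in the $p$-Wasserstein topology. Gains and interaction may themselves be of order $p$, subject to the smallness condition \eqref{small}. Holding costs may have any order $q\ge p$, subject to an exit condition and a matching growth bound on $b$ and $\sigma$.
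\item There may be a common noise whose volatility depends on the state, the control and their law. The equilibrium is then weak in the sense of Carmona, Delarue and Lacker \cite{CDL}: the flow need not be adapted to $B$. Without common noise the flow is deterministic.
\item Jumps need be neither monotone nor path-independent. The player chooses the path along which a jump is executed. For path-independent $\gamma$ this gives the Marcus-type dynamics of \cite{DH}.
\end{enumerate}

The main difficulty lies in (i). Comparing an approximate equilibrium with the zero control bounds at best its $p$-th moment. In \cite{La,CDL,FH,DH} this suffices, because the interaction involves only lower moments. Lacker \cite[Section 7]{La} shows, for regular controls, that existence can fail when the two orders agree. In our setting a vanishing fraction of the population could carry a fixed part of the $p$-th moment to infinity, and the fixed point property would be lost in the limit.

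To exclude this, we compare an approximate equilibrium with the strategies that follow it until $|Z|$ reaches a level $K$, make one last jump and then stay passive. For the maximum $Z^*$ of $|Z|$ in an $\varepsilon$-equilibrium this gives
\[
\E[(Z^*)^p;Z^*\ge K]\le C\big((1+K^p)\P(Z^*\ge K)+\varepsilon\big).
\]
This reversal of Chebyshev's inequality yields the a priori bound, uniform integrability and a gain of moments. It is a probabilistic counterpart of the comparison arguments of Giaquinta and Giusti \cite{GG}, and the gain of moments is Gehring's argument \cite{Ge}.

Several other tools come from earlier work. Parametrisations and minimal jump costs in mean-field problems are due to Denkert and Horst \cite{DH0,DH}. They build on graph completions \cite{BR} and on time changes in singular control \cite{DM,BuR}. From \cite{CDL} we take the discretisation of the common noise, the compatibility condition, and the idea of including the idiosyncratic noise in the conditional law. The approximation of compatible controls by adapted ones follows \cite{CDL,BL}.

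Section \ref{sec:game} states the model and the results. Section \ref{sec:par} introduces parametrisations and proves the reverse Chebyshev inequality. Equilibria are constructed in Section \ref{sec:ex}, and Section \ref{sec:con} lists open questions. Two approximation lemmas are proved in the appendix.

\textbf{Notation.} We put $\mc Z=\R^d\times[0,\infty)^l$ and write $z=(x,\xi)$. States and matrices carry the Euclidean norm, controls carry the norm $|\xi|=\sum_j|\xi^j|$, and $|z|=|x|+|\xi|$. Spaces of continuous paths carry the uniform norm. For a complete separable metric space $S$, we denote by $\mc P_p(S)$ the Polish space of laws with finite $p$-th moment; convergence means weak convergence together with convergence of $p$-th moments. For $m\in\mc P_p(\mc Z)$ we set $\|m\|=(\int|z|^pdm)^{1/p}$. Laws are denoted by $\mc L$, and $\E[V;A]=\E[V\1_A]$.

\section{The mean-field game}\label{sec:game}

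In this section we give a precise meaning to \eqref{formal}, state our results and discuss examples. Throughout we fix $T>0$, $x_{0-}\in\R^d$, exponents $0<p\le q$, and constants
\[
C_0\ge2,\qquad C_1,L\ge1,\qquad \beta\in[0,L],\qquad\delta,\lambda\ge0,\qquad\kappa>0.
\]

\subsection{Singular controls and reachable jumps}

\begin{assumption}\label{A}
The Borel maps $(b,\sigma):[0,T]\times\mc P_p(\mc Z)\times\mc Z\to\R^d\times\R^{d\times(d_1+d_0)}$ and $\gamma:[0,T]\times\mc Z\to\R^{d\times l}$ have the following properties.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $b,\sigma$ are continuous in $(m,z)$ and $\gamma$ is continuous. All three are Lipschitz in $x$, uniformly in the other variables.
\item\label{A2} $|\gamma|\le L$ and $|b|+|\sigma|\le C_0+L(|x|+|\xi|^{p/q})+\beta\|m\|^{p/q}$.
\end{enumerate}
\end{assumption}

For $q=p$, the second bound in \ref{A2} is the usual linear growth. We next describe the information available to a player.

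\begin{definition}
An \emph{environment} is a probability space $(\Omega,\mc F,\P)$ carrying a filtration $\mathbb G$, a $d_0$-dimensional $\mathbb G$-Brownian motion $B$, a $d_1$-dimensional Brownian motion $W$ independent of $\mc G_T$, and a c\`adl\`ag $\mathbb G$-adapted $\mc P_p(\mc Z)$-valued process $\mu$ with $\E\sup_t\|\mu_t\|^p<\infty$. We write $\bW=(W,B)$, and $\mathbb H$ for the usual augmentation of $(\mc G_t\vee\sigma(W_{\cdot\wedge t}))_t$.

An \emph{extension} is a probability space with a measure-preserving map to $(\Omega,\mc H_T,\P)$, along which these objects are lifted, and with a filtration $\mathbb F\supseteq\mathbb H$ that satisfies the usual conditions and
\begin{equation}\label{compat}
\E[H|\mc F_t]=\E[H|\mc H_t]\quad\text{for all $t$ and all bounded $\mc H_T$-measurable $H$.}
\end{equation}
\end{definition}

Thus a player may randomise but cannot foresee the environment. In particular, $\bW$ is an $\mathbb F$-Brownian motion. If $d_0=0$ and $\mathbb G$ is trivial, this is all that \eqref{compat} requires.

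Let $\mc J$ be the set of componentwise non-decreasing paths $\zeta:[0,\infty)\to[0,\infty)^l$ such that $|\zeta_u|=u\wedge\ell(\zeta)$ for some finite \emph{length} $\ell(\zeta)$. Let $c:[0,T]\times\mc Z\to\R^{1\times l}$ be continuous.

\begin{definition}
For $t\in[0,T]$, $z=(x,\xi)\in\mc Z$ and $\zeta\in\mc J$, let $y$ solve $dy_u=\gamma(t,y_u,\xi+\zeta_u)d\zeta_u$, $y_0=x$. The \emph{jump along $\zeta$} has end point $(y_\infty,\xi+\zeta_\infty)$ and cost $\int_0^\infty c(t,y_u,\xi+\zeta_u)d\zeta_u$. We denote the set of all end points by $\mc R(t,z)$, and the least cost of a jump with end point $z'\in\mc R(t,z)$ by $\mc C(t,z,z')$.
\end{definition}

The least cost is attained and is a Borel function; see Section \ref{sec:paths}.

\begin{definition}
An \emph{admissible control} on an extension is a c\`adl\`ag $\mathbb F$-adapted process $Z=(X,\xi)$ with $Z_{0-}=(x_{0-},0)$ such that $\xi$ is non-decreasing, $\E|\xi_T|^p<\infty$, and a.s., for all $t\in[0,T]$, we have $Z_t\in\mc R(t,Z_{t-})$ and
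\begin{equation}\label{state}
X_t=x_{0-}+\int_0^tb(s,\mu_s,Z_s)ds+\int_0^t\sigma(s,\mu_s,Z_s)d\bW_s+\int_0^t\gamma(s,Z_s)d\xi^c_s+\sum_{s\le t}\Delta X_s.
\end{equation}
Here $\xi^c$ is the continuous part of $\xi$.
\end{definition}

The sum converges absolutely since $|\Delta X_s|\le L|\Delta\xi_s|$. If $\gamma$ is path-independent, then $Z_{t-}$ and $\xi_t$ determine $X_t$. In that case \eqref{state} is the Marcus-type SDE of \cite{DH}, and $\mc C$ is the minimal jump cost used there.

\subsection{The MFG}

The reward of an admissible control is
\begin{equation}\label{reward}
J(\mu,Z)=\E\Big[g(\mu_T,Z_T)+\int_0^Tf(t,\mu_t,Z_t)dt-\int_0^Tc(t,Z_t)d\xi^c_t-\sum_{t\le T}\mc C(t,Z_{t-},Z_t)\Big].
\end{equation}

\begin{definition}
An \emph{equilibrium} consists of an environment and an admissible control $Z$ on an extension of it such that
\begin{enumerate}[label=(\roman*)]
\item $J(\mu,Z)\ge J(\mu,Z')$ for every admissible control $Z'$ on every extension of the environment;
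\item $\mu_t=\mc L(Z_t|\mc G_T)$ a.s.\ for every $t\in[0,T]$.
\end{enumerate}
\end{definition}

\begin{assumption}\label{B}
The real-valued Borel functions $f,g$ and the components $c_j$ of $c$ satisfy the following conditions.
\begin{enumerate}[label=(B\arabic*)]
\item\label{B1} $f$ is continuous in $(m,z)$, and $g,c$ are continuous.
\item\label{B2} $\max\{f,\,g+\kappa|\xi|^p\}\le C_0+\delta(|z|^p+\|m\|^p)$ and $c_j\ge-\delta(C_1+|z|)^{p-1}$.
\item\label{B3} $\min\{f,g\}\ge-C_0(1+|\xi|^p)-\lambda|x|^q-\delta\|m\|^p$ and $c_j\le C_0(1+|z|^q)$.
\item\label{B4} For every $(t,z)$ there is $z'=(x',\xi')\in\mc R(t,z)$ with
$|x'|^q+|\xi'|^p+\mc C(t,z,z')^+\le C_0(1+|z|^p)$.
\end{enumerate}
\end{assumption}

The exit condition \ref{B4} holds automatically if $q=p$, with $z'=z$. For $q>p$ it says that a player can afford to leave the region where holding costs are high. We shall see in Section \ref{sec:dyn} that $J$ is well defined in $[-\infty,\infty)$. The following theorem is our main result. It is proved at the end of Section \ref{sec:ex}.

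\begin{theorem}\label{main}
There is a constant $\Lambda$, depending only on $p,q,L,T$, with the following property. Suppose that Assumptions \ref{A} and \ref{B} hold and that
\begin{equation}\label{small}
\kappa>\Lambda(\delta+\lambda\beta^q).
\end{equation}
\begin{enumerate}[label=(\roman*)]
\item An equilibrium exists. If $d_0=0$, there is one with trivial $\mathbb G$, and hence with a deterministic flow.
\item There are $p'>p$ and $C<\infty$ such that every equilibrium satisfies $\E\sup_t|Z_t|^{p'}\le C$.
\end{enumerate}
\end{theorem}

Since $\Lambda$ does not depend on $C_0$ or $C_1$, terms of lower order do not affect \eqref{small}. This gives two corollaries with no smallness condition.

\begin{corollary}\label{corDH}
Let $b,\sigma,\gamma$ be continuous in $t$ and Lipschitz in their other arguments uniformly in $t$, with the $2$-Wasserstein distance on measures. Let $\gamma$ be bounded and $f,g,c$ continuous. Put $Q=1+|z|^2+\int|z'|^2m(dz')$ and suppose that, for some $p>2$ and $\kappa,C>0$,
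\[
|f|\le CQ,\qquad|c|\le C(1+|z|),\qquad-C(Q+|\xi|^p)\le g\le CQ-\kappa|\xi|^p.
\]
Then the conclusions of Theorem \ref{main} hold.
\end{corollary}

\begin{proof}
Assumption \ref{A} holds with $q=p$ and $\beta=L$ for some $L$. By Young's inequality, Assumption \ref{B} holds for arbitrarily small $\delta=\lambda>0$ once $C_0$ and $C_1$ are large.
\end{proof}

The hypotheses of \cite[Theorem 2.8]{DH} imply those of Corollary \ref{corDH}, with $d_0=0$ and $\gamma$ path-independent. The law of our $Z$ is then an equilibrium in the sense of \cite{DH}, because the square-integrable controls admitted there have reward $-\infty$ unless $\E|\xi_T|^p<\infty$.

\begin{corollary}[Proportional costs]\label{corprop}
Let $p=1$, let \ref{A1} and \ref{B1} hold, and let $\gamma$ be bounded. Suppose that, for some $q\ge1$, $\theta\in[0,1)$ and $a,C>0$,
\begin{gather*}
a\le c_j\le C,\qquad|b|+|\sigma|\le C(1+|x|+|\xi|^{1/q}+\|m\|^{\theta/q}),\\
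-C(1+|x|^q+|\xi|+\|m\|^\theta)\le f,g\le C(1+|z|^\theta+\|m\|^\theta).
\end{gather*}
If $q>1$, suppose also that every $\mc R(t,z)$ contains a point with $|x'|\le C$ and $|\xi'|\le C(1+|z|)$. Then the conclusions of Theorem \ref{main} hold.
\end{corollary}

\begin{proof}
Replacing each $c_j$ by $c_j-a$ and $g$ by $g-a|\xi|$ does not change \eqref{reward}. The new data satisfy Assumptions \ref{A} and \ref{B} with $\kappa=a$, $\lambda=C$, a fixed $L$, and arbitrarily small $\delta,\beta>0$, once $C_0$ is large.
\end{proof}

\subsection{Examples}

\begin{example}[Fuel follower games]
Let $l=2d$, $\gamma=(I,-I)$ and $c_j\equiv a>0$. Let $b,\sigma$ be bounded and satisfy \ref{A1} with $p=1$. With $\bar m=\int x\,dm$, put
\[
f=-F(x-h(\bar m)),\qquad g=-G(x-h(\bar m)),
\]
where $F,G\ge0$ are continuous and of polynomial growth. They need not be convex. If $h$ is bounded and continuous, Corollary \ref{corprop} gives an equilibrium, with or without common noise.

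If $d_0=0$, an equilibrium also exists for every $h$ that is Lipschitz with constant $\rho<1$ for the $\ell^1$-norm. To see this, truncate the components of $h$ at $\pm N$ and take an equilibrium with deterministic flow for the truncation $h_N$. The path $t\mapsto\E X_t$ has $\ell^1$-variation at most $C+\E|\xi_T|$. So there is a deterministic control with $\gamma\xi'_t=h_N(\E X_t)-h_N(x_{0-})$ and $|\xi'_T|\le\rho(C+\E|\xi_T|)$. Its expected holding costs are bounded uniformly in $N$. Optimality gives $a(1-\rho)\E|\xi_T|\le C$. Hence $\sup_t|\E X_t|$ is bounded uniformly in $N$, and the truncation is inactive for large $N$.
\end{example}

\begin{example}[Condition \eqref{small} cannot be omitted]\label{exsharp}
Let $p=q>0$, $l=1$, let $b,\sigma,\gamma,f,c$ vanish, and put
\[
g(m,z)=-\kappa\xi^p-\delta\Big(1+\int(\xi')^p\,m(dz')-\xi^p\Big)^+.
\]
Assumptions \ref{A} and \ref{B} hold with $\beta=\lambda=0$. If $\delta>\kappa$, then $g(m,\cdot)$ is maximal exactly where $\xi^p=1+\int(\xi')^pdm$, and this value can be reached by a jump at time $T$. An equilibrium would therefore satisfy $\E\xi_T^p=1+\E\xi_T^p$, so none exists. Some coercivity is also needed: with $g=-e^{-\xi}$ there is no optimal control.
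\end{example}

\begin{example}[The player must be able to choose the jump path]
Let $d=1$, $l=2$, $x_{0-}=0$, let $b,\sigma,f$ vanish, and put
\[
\gamma=(0,\xi^1\wedge1),\qquad c=(t,t),\qquad g=-(x-1)^2-|\xi-(1,1)|^4.
\]
Corollary \ref{corDH} applies with $p=4$. The reward is at most $0$, with equality only if $\xi_0=(1,1)$ and $X_0=1$. This is achieved by using $\xi^1$ and then $\xi^2$ within one jump. If jumps had to follow straight lines, as in the Marcus-type SDE, then $\xi_0=(1,1)$ would give $X_0=1/2$. Unit jumps of $\xi^1$ at time $0$ and of $\xi^2$ at time $\varepsilon$ would still give reward $-\varepsilon$. So that game has no optimal control and no equilibrium.
\end{example}

\section{Parametrisations and truncation of singular controls}\label{sec:par}

From now on Assumptions \ref{A} and \ref{B} are in force. We run controls on the clock $t+|\xi_t|$, on which they are Lipschitz. The stochastic integrals stay on the original time scale. Constants denoted by $\Lambda_0,\Lambda_1,\dots$ depend only on $p,q,L,T$. Constants denoted by $C$ may depend on all the data and may change from line to line.

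\subsection{Parametrised paths}\label{sec:paths}

Let $\mc V$ be the set of paths $\pi=(\bar r,\bar\xi):[0,\infty)\to[0,T]\times[0,\infty)^l$ whose components are non-decreasing, $1$-Lipschitz and eventually constant. We view it as a subset of the separable Banach space of continuous paths on $[0,\infty]$, and put $\ell(\pi)=|\bar\xi_\infty|$. The set of \emph{parametrisations} is
\[
\Pi=\{\pi\in\mc V:\ \bar r_u+|\bar\xi_u|=u\wedge(T+\ell(\pi))\text{ for all }u\ge0\}.
\]
The spaces $\Pi$ and $\mc J$ are complete, and their subsets $\{\ell\le k\}$ are compact by the Arzel\`a--Ascoli theorem. For $\pi\in\Pi$ we define
\[
r_t=\max\{u\le T+\ell(\pi):\bar r_u\le t\},\qquad r_{0-}=0,\qquad\pi_{[t]}=\pi_{\cdot\wedge r_t}.
\]
The intervals $[r_{t-},r_t]$, $t\in[0,T]$, partition $[0,T+\ell(\pi)]$, and $\bar r=t$ on $[r_{t-},r_t]$. We say that $\pi$ \emph{jumps at} $t$ if $r_{t-}<r_t$. For $s\le t$, the stopped path $\pi_{[s]}$ is a Borel function of $\pi_{[t]}$.

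Given $y\in C([0,T];\R^d)$ and $\pi\in\mc V$, consider the equation
\begin{equation}\label{ode}
\bar x_u=y_{\bar r_u}+\int_0^u\gamma(\bar r_v,\bar x_v,\bar\xi_v)d\bar\xi_v,\qquad u\ge0.
\end{equation}
We write $\bar z(y,\pi)=(\bar x,\bar\xi)$. For $\pi\in\Pi$ we also define the c\`adl\`ag path $z_t(y,\pi)=\bar z_{r_t}(y,\pi)$.

\begin{lemma}\label{path}
\begin{enumerate}[label=(\roman*)]
\item Equation \eqref{ode} has a unique bounded Borel solution, which is continuous. The path $\bar z(y,\pi)$ and the cost $\int_0^\infty c(\bar r,\bar z)d\bar\xi$ depend continuously on $(y,\pi)$, and
\[
\|\bar z(y,\pi)\|_\infty\le\|y\|_\infty+(1+L)\ell(\pi),\qquad
\|\bar z(y,\pi)-\bar z(y',\pi)\|_\infty\le e^{C\ell(\pi)}\|y-y'\|_\infty.
\]
For $\pi\in\Pi$ we have $\bar z_{\cdot\wedge r_t}(y,\pi)=\bar z(y_{\cdot\wedge t},\pi_{[t]})$.
\item Let $y^n\to y$, $\pi^n\to\pi$ in $\Pi$ and $t_n\to t$. If $\pi$ does not jump at $t$, or if $t_n\equiv T$, then $\pi^n_{[t_n]}\to\pi_{[t]}$ and $z_{t_n}(y^n,\pi^n)\to z_t(y,\pi)$.
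\end{enumerate}
\end{lemma}

\begin{proof}
Existence, uniqueness and the two estimates follow from $|\gamma|\le L$, Picard iteration and Gronwall's lemma for the measure $d|\bar\xi|$. The last identity in (i) follows from uniqueness. If $(y^n,\pi^n)\to(y,\pi)$, Gronwall's lemma bounds $\|\bar x^n-\bar x\|_\infty$ by $e^{C\ell(\pi^n)}$ times
\[
\sup_u\Big|y^n_{\bar r^n_u}-y_{\bar r_u}+\int_0^u\gamma(\bar r^n,\bar x,\bar\xi^n)d\bar\xi^n-\int_0^u\gamma(\bar r,\bar x,\bar\xi)d\bar\xi\Big|.
\]
This tends to zero, since the integrands are continuous and converge uniformly, and the integrators converge uniformly with bounded variations. The same reasoning applies to the cost.

For (ii) it suffices to show that $r^n_{t_n}\to r_t$. Every limit point $u$ satisfies $\bar r_u=t$ and $u\le T+\ell(\pi)$, so it lies in $[r_{t-},r_t]$. This settles the first case. In the second, $r^n_T=T+\ell(\pi^n)\to r_T$.
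\end{proof}

A jump along $\zeta$ is the case $y\equiv x$, $\pi=(t,\xi+\zeta)$ of \eqref{ode}. Its end point and cost are therefore continuous in $(t,z,\zeta)$. We use the following special case of the selection theorem of Brown and Purves \cite{BP}. If a closed subset of a product of two Polish spaces has compact sections, then its projection is Borel, and any continuous function on the set has a sectionwise minimiser that is Borel on the projection. We obtain two Borel maps into $\mc J$:
\begin{itemize}
\item a \emph{cheapest path} $\zeta^*(t,z,z')$, with end point $z'\in\mc R(t,z)$ and cost $\mc C(t,z,z')$;
\item an \emph{exit path} $\zeta^\circ(t,z)$, whose end point and cost satisfy the bound in \ref{B4}.
\end{itemize}

\subsection{Parametrised dynamics and rewards}\label{sec:dyn}

\begin{definition}
A \emph{system} is a triple $(\bW,\mu,\pi)$ on a filtered probability space satisfying the usual conditions, where $\bW$ is a Brownian motion, $\mu$ is a c\`adl\`ag adapted $\mc P_p(\mc Z)$-valued process, and $\pi$ is a $\Pi$-valued random variable such that each $\pi_{[t]}$ is $\mc F_t$-measurable. With $\mu^*_t=\sup_{s\le t}\|\mu_s\|$, we also require $\E[\ell(\pi)^p+(\mu^*_T)^p]<\infty$.
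\end{definition}

With a system we associate the equation
\begin{equation}\label{Y}
Y_t=x_{0-}+\int_0^tb(s,\mu_s,z_s(Y,\pi))ds+\int_0^t\sigma(s,\mu_s,z_s(Y,\pi))d\bW_s.
\end{equation}
By Lemma \ref{path}(i), its coefficients are non-anticipative functionals of $Y$. Before the first time at which $r_t+\|\mu_t\|$ exceeds $k$, they are Lipschitz and of linear growth with deterministic constants. This time is infinite for large $k$, almost surely. Picard iteration and localisation thus give a unique continuous solution. It is a measurable function of $(\bW,\mu,\pi)$, and the law of $(\bW,\mu,\pi)$ determines that of $(\bW,\mu,\pi,Y)$.

We put $\bar Z=(\bar X,\bar\xi)=\bar z(Y,\pi)$, $Z_t=(X_t,\xi_t)=\bar Z_{r_t}$ and $Z^*_t=\max_{u\le r_t}|\bar Z_u|$. We abbreviate $Z^*=Z^*_T$, $\mu^*=\mu^*_T$ and $\ell=\ell(\pi)$. The reward of the system is $J(\mu,\pi)=\E R$, where
\[
R=g(\mu_T,Z_T)+\int_0^Tf(t,\mu_t,Z_t)dt-\int_0^\infty c(\bar r_u,\bar Z_u)d\bar\xi_u.
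\]

\begin{proposition}\label{equiv}
Fix an extension of an environment.
\begin{enumerate}[label=(\roman*)]
\item If $(\bW,\mu,\pi)$ is a system, then $Z$ is an admissible control, and the random variable in \eqref{reward} is at least $R$.
\item Every admissible control arises in this way from a system for which the two random variables are equal.
\end{enumerate}
\end{proposition}

\begin{proof}
For $\pi\in\Pi$ and $\xi_t=\bar\xi_{r_t}$, the measure $d\xi$ is the image of $d\bar\xi$ under $\bar r$. Hence, for every bounded Borel function $h$,
\begin{equation}\label{cov}
\int_0^{r_t}h_u\,d\bar\xi_u=\int_0^th_{r_s}d\xi^c_s+\sum_{s\le t}\int_{r_{s-}}^{r_s}h_u\,d\bar\xi_u.
\end{equation}

(i) On $[r_{s-},r_s]$, the path $\bar Z$ performs a jump from $Z_{s-}$ to $Z_s$ along an element of $\mc J$, at a cost of at least $\mc C(s,Z_{s-},Z_s)$. Now apply \eqref{cov} to $h=\gamma(\bar r,\bar Z)$ and to $h=c(\bar r,\bar Z)$.

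(ii) Put $r_t=t+|\xi_t|$. On $[r_{t-},r_t]$, let $\bar r=t$ and let $\bar Z$ perform the jump from $Z_{t-}$ along $\zeta^*(t,Z_{t-},Z_t)$, whose length is $r_t-r_{t-}$. Keep both paths constant after $r_T$. Then $\bar r$ and $\bar\xi$ are non-decreasing and $\bar r_u+|\bar\xi_u|=u\wedge r_T$, so $\pi=(\bar r,\bar\xi)\in\Pi$. Moreover, $\pi_{[t]}$ is a Borel function of $Z_{\cdot\wedge t}$.

Let $Y$ be the sum of the first three terms on the right of \eqref{state}. By \eqref{state} and \eqref{cov}, $\bar X$ satisfies \eqref{ode} with $y=Y$ at each $u=r_t$. By construction it then does so on all of $[r_{t-},r_t]$. Hence $\bar Z=\bar z(Y,\pi)$ and $Y$ solves \eqref{Y}. The rewards agree by \eqref{cov}.
\end{proof}

We need moment estimates that are localised on an event and valid for all positive exponents.

\begin{lemma}\label{gron}
Let $e>0$, let $\tau$ be a stopping time and $A=\{\tau\le T\}$. Let $dY_s=b_sds+\sigma_sd\bW_s$ and put $V_t=\sup_{s\le t}|Y_s-Y_{s\wedge\tau}|$. Suppose that $|b_s|+|\sigma_s|\le U_s+LV_s$ for $s>\tau$, where $U\ge0$ is non-decreasing and $\E[U_T^e;A]<\infty$. If $D,\theta\ge0$ satisfy
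\[
\E[U_t^e;A]\le D+\theta\,\E V_t^e\quad\text{for all }t\in[0,T],
\]
then $\E V_T^e$ is at most $D$ times a constant depending only on $e,\theta,L,T$. In particular, one may take $\theta=0$ and $D=\E[U_T^e;A]$.
\end{lemma}

\begin{proof}
Put $h_t=(U_t+LV_t)\1_A$. The Cauchy--Schwarz and Burkholder--Davis--Gundy inequalities bound $\E V_t^e$ by a multiple of $\E(\int_0^th_s^2ds)^{e/2}$. For $e\ge2$ we apply Jensen's inequality. For $e<2$ we use $\int_0^th_s^2ds\le h_t^{2-e}\int_0^th_s^eds$ and Young's inequality. In both cases, for every $\eta>0$,
\[
\E V_t^e\le\eta\,\E h_t^e+C_{\eta,e,T}\int_0^t\E h_s^e\,ds,\qquad\E h_t^e\le2^e\big(D+(\theta+L^e)\E V_t^e\big).
\]
If $\E V_T^e<\infty$, the claim follows by taking $\eta$ small and using Gronwall's lemma. To prove finiteness, apply this with $\theta=0$ and $D=\E[U_T^e;A]$ to $Y$ stopped when $V$ reaches $n$, and let $n\to\infty$.
\end{proof}

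For a system and a level $K\ge0$, define
\[
A_K=\{Z^*\ge K\},\qquad u_K=\inf\{u:|\bar Z_u|\ge K\},\qquad K'=K\vee|x_{0-}|.
\]
Let $\tau_K=\bar r_{u_K}$ on $A_K$ and $\tau_K=\infty$ otherwise. This is a stopping time because $\{\tau_K\le t\}=\{Z_t^*\ge K\}$. Define $V$ as in Lemma \ref{gron}, with $\tau=\tau_K$. Since $|\bar Z_u|\le K'$ for $u\le u_K$, equation \eqref{ode} gives
\begin{equation}\label{ZV}
Z^*_t\le K'+(1+L)\ell+V_t.
\end{equation}
By \ref{A2}, the coefficients of \eqref{Y} are thus bounded by $U_s+LV_s$, where
\begin{equation}\label{U}
U_s=C_0+L\big(1+K'+(1+L)\ell+(\mu_s^*)^{p/q}\big).
\end{equation}
Lemma \ref{gron} with $\theta=0$ yields
\begin{equation}\label{mom}
\E[(Z^*)^e;A_K]\le C(1+K^e)\P(A_K)+C\,\E[\ell^e+(\mu^*)^p;A_K],\qquad e\in\{p,q\}.
\end{equation}

Next, \ref{B2} implies that for every $v\ge0$,
\begin{equation}\label{cbound}
-\int_v^\infty c(\bar r,\bar Z)d\bar\xi\le\delta\int_0^\infty(C_1+|\bar Z|)^{p-1}d|\bar\xi|\le(1\vee p^{-1})\,\delta\,(C_1+Z^*)^p.
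\end{equation}
Here we used $|\bar Z|\le Z^*$ if $p\ge1$, $|\bar Z|\ge|\bar\xi|$ if $p<1$, and $\ell\le Z^*$. Consequently,
\begin{equation}\label{Rbound}
R\le C\big(1+(Z^*)^p+(\mu^*)^p\big),\qquad|R|\le C_k\big(1+(Z^*)^q+(\mu^*)^p\big)\ \text{ if }\ell\le k.
\end{equation}
By \eqref{mom} with $K=0$, $J(\mu,\pi)$ is well defined in $[-\infty,\infty)$, and it is finite if $\ell$ is bounded. By Proposition \ref{equiv}(ii), \eqref{reward} is well defined too.

Let $\mathbb L$ be the Polish space of Borel maps $[0,T]\to\mc P_p(\mc Z)$, with convergence in measure for Lebesgue measure plus a unit mass at $T$. A c\`adl\`ag flow is determined by its class in $\mathbb L$. The following stability result is proved in Appendix \ref{appA}.

\begin{lemma}\label{stab}
Let $(\bW^n,\mu^n,\pi^n)$ be systems with $\sup_n\E[\ell(\pi^n)^p+(\mu^{n,*})^p]<\infty$. Then $(Y^n)_n$ is tight. Suppose further that the systems converge in law to $(\bW,\mu,\pi)$, with the flows viewed in $\mathbb L$, and that $\mu$ is c\`adl\`ag.
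\begin{enumerate}[label=(\roman*)]
\item The limit is a system for the usual augmentation of its natural filtration, and $(\bW^n,\mu^n,\pi^n,Y^n,R^n)\to(\bW,\mu,\pi,Y,R)$ in law.
\item If the $\ell(\pi^n)$ are bounded by one constant and the $(\mu^{n,*})^p$ are uniformly integrable, then $J(\mu^n,\pi^n)\to J(\mu,\pi)$.
\end{enumerate}
\end{lemma}

\subsection{Truncation and a reverse Chebyshev inequality}

Given a system and $K\ge0$, we define the \emph{truncation} $\mc T_K\pi\in\Pi$. Outside $A_K$ it equals $\pi$. On $A_K$ it follows $\pi$ up to $u_K$, then traces the exit path $\zeta^\circ(\tau_K,\bar Z_{u_K})$ with $\bar r$ frozen at $\tau_K$, and afterwards increases only $\bar r$.

On $\{\tau_K>t\}$ we have $(\mc T_K\pi)_{[t]}=\pi_{[t]}$. On $\{\tau_K\le t\}$, the path $\mc T_K\pi$ is a Borel function of $\pi_{[t]}$ and $\bar Z_{\cdot\wedge r_t}$. Hence $(\bW,\mu,\mc T_K\pi)$ is a system. By \ref{B4}, there is a constant $C_2$, depending only on the data, such that
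\begin{equation}\label{fuel}
\ell(\mc T_K\pi)\le C_2(1+K).
\end{equation}

\begin{lemma}\label{trunc}
For every system and every $K\ge0$,
\[
J(\mu,\pi)-J(\mu,\mc T_K\pi)\le C(1+K^p)\P(A_K)+\Lambda_1(\delta+\lambda\beta^q)\,\E[(Z^*)^p+(\mu^*)^p;A_K]-\kappa\,\E[\ell^p;A_K].
\]
In particular, $J(\mu,\pi)\le\liminf_{K\to\infty}J(\mu,\mc T_K\pi)$.
\end{lemma}

\begin{proof}
Let $Y^K$ solve \eqref{Y} for $\mc T_K\pi$. By uniqueness, $Y^K=Y$ up to $\tau_K$, so the parametrised states agree up to $u_K$. The two rewards therefore coincide outside $A_K$. On $A_K$, the running rewards before $\tau_K$ and the control costs before $u_K$ cancel. By \ref{B2} and \eqref{cbound}, the remaining reward of $\pi$ is at most
\begin{equation}\label{up}
C+\Lambda_0\delta\big((Z^*)^p+(\mu^*)^p\big)-\kappa\ell^p.
\end{equation}

Let $(x',\xi')$ be the end point of the exit jump. The quantities $|x'|^q$, $|\xi'|^p$ and the cost of this jump are at most $C(1+K^p)$. For $s\ge\tau_K$ the truncated state equals $(x'+Y^K_s-Y^K_{\tau_K},\xi')$. Put $V^K_t=\sup_{s\le t}|Y^K_s-Y^K_{s\wedge\tau_K}|$. By \ref{B3}, the remaining reward of $\mc T_K\pi$ is at least
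\begin{equation}\label{low}
-C(1+K^p)-(T+1)\big(2^q\lambda(V^K_T)^q+\delta(\mu^*)^p\big).
\end{equation}
By \ref{A2}, the coefficients of $Y^K$ after $\tau_K$ are bounded by $C(1+K^{p/q})+\beta(\mu_s^*)^{p/q}+LV^K_s$. Lemma \ref{gron} with $e=q$ and $\theta=0$ gives
\[
\E(V_T^K)^q\le C(1+K^p)\P(A_K)+\Lambda_0\beta^q\,\E[(\mu^*)^p;A_K].
\]
Subtracting \eqref{low} from \eqref{up} and integrating over $A_K$ proves the inequality. Its right-hand side tends to zero as $K\to\infty$, because $(Z^*)^p$ and $(\mu^*)^p$ are integrable.
\end{proof}

We now combine this estimate with consistency of the flow. The constant $\Lambda$ of Theorem \ref{main} is fixed in the next proof.

\begin{proposition}\label{rev}
Assume \eqref{small}. Consider a system such that, for some $\sigma$-field $\mc G$,
\begin{equation}\label{cons}
(\mu_t^*)^p\le\E[(Z_t^*)^p|\mc G]\quad\text{a.s.\ for all }t\in[0,T].
\end{equation}
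If $K,\varepsilon\ge0$ and $J(\mu,\pi)\ge J(\mu,\mc T_K\pi)-\varepsilon$, then
\begin{equation}\label{cheb}
\E[(Z^*)^p;Z^*\ge K]\le C\big((1+K^p)\P(Z^*\ge K)+\varepsilon\big),
\end{equation}
where $C$ depends only on the data.
\end{proposition}

\begin{proof}
Put $P_K=(1+K^p)\P(A_K)$. Since $(Z_t^*)^p\le(Z_t^*)^p\1_{A_K}+K^p$, condition \eqref{cons} gives
\begin{equation}\label{split}
\E[(\mu_t^*)^p;A_K]\le\E\big[\E[(Z_t^*)^p\1_{A_K}|\mc G]\big]+K^p\P(A_K)\le\E[(Z_t^*)^p;A_K]+P_K.
\end{equation}
By \eqref{ZV}, \eqref{split} and $(\mu_t^*)^{p/q}\le1+\mu_t^*$, the process $U$ in \eqref{U} satisfies
\[
\E[U_t^p;A_K]\le CP_K+\Lambda_0\E[\ell^p;A_K]+\Lambda_0\E V_t^p.
\]
We apply Lemma \ref{gron} with $e=p$ and $\theta=\Lambda_0$, and use \eqref{ZV} and \eqref{split} once more. This gives
\begin{equation}\label{tail}
\E[(Z^*)^p+(\mu^*)^p;A_K]\le CP_K+\Lambda_2\E[\ell^p;A_K].
\end{equation}
Set $\Lambda=\Lambda_1\Lambda_2$. Inserting \eqref{tail} into Lemma \ref{trunc}, we find
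\[
\big(\kappa-\Lambda(\delta+\lambda\beta^q)\big)\,\E[\ell^p;A_K]\le CP_K+\varepsilon.
\]
The factor on the left is positive by \eqref{small}. Now \eqref{cheb} follows from \eqref{tail}.
\end{proof}

To use \eqref{cheb} we need levels at which its right-hand side is small. If $S\ge0$ is a random variable, $e>0$ and $N>1$, then $\int_N^{N^2}K^e\P(S\ge K)\frac{dK}K\le\E S^e/e$. Therefore
\begin{equation}\label{level}
K^e\P(S\ge K)\le\frac{\E S^e}{e\log N}\quad\text{for some }K\in[N,N^2].
\end{equation}

\section{Existence of equilibria}\label{sec:ex}

We first construct approximate equilibria for games with finite fuel and finitely many common scenarios. We then remove all approximations in a single limit. Condition \eqref{small} is assumed throughout.

\subsection{The finite fuel case}

Fix a probability space with a Brownian motion $\bW=(W,B)$ and two uniform random variables $\vartheta,\vartheta'$, all independent. We use the augmented filtration that they generate, with $\vartheta,\vartheta'$ known at time $0$. Let $\mc U_n$ be the set of random parametrisations with $\ell\le n$ that are adapted to the augmented filtration of $(\vartheta,\bW)$.

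Put $t_k=kT/n$ for $k=0,\dots,n$, and let $\lfloor t\rfloor_n$ be the largest grid point not exceeding $t$. Choose a Borel map $\rho_n:\R^{d_0}\to\R^{d_0}$ with finite range such that $\E|B_{t_1}-\rho_n(B_{t_1})|\le n^{-2}$, and set
\[
\mc G^n_k=\sigma\big(\rho_n(B_{t_j}-B_{t_{j-1}}):1\le j\le k\big),\qquad\mc G^n=\mc G^n_n.
\]
Let $B^n$ interpolate the partial sums of these variables linearly. Then $B^n$ is $\mc G^n$-measurable and $\|B^n-B\|_\infty\to0$ in probability. If $d_0=0$, these $\sigma$-fields are trivial.

\begin{lemma}\label{finite}
For every $n$ there is a system $(\bW,\mu^n,\pi^n)$ with $\ell(\pi^n)\le n$ such that
\begin{enumerate}[label=(\roman*)]
\item $\mu^n_t=\mc L(Z^n_{\lfloor t\rfloor_n}|\mc G^n)$ for all $t\in[0,T]$;
\item $J(\mu^n,\pi^n)\ge J(\mu^n,\pi)-1/n$ for all $\pi\in\mc U_n$, and for $\pi=\mc T_K\pi^n$ whenever $C_2(1+K)\le n$.
\end{enumerate}
\end{lemma}

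\begin{proof}
\textbf{Step 1. \emph{A compact set of flows.}} Consider families $m=(m_0,\dots,m_n)$, where $m_k$ assigns an element of $\mc P_p(\mc Z)$ to each atom of $\mc G^n_k$ of positive probability. Define the adapted flow $\mu^m_t=m_k$ for $\lfloor t\rfloor_n=t_k$, and let $Z^{m,\pi}$ be the state for $\pi\in\mc U_n$.

The variable $Z^{m,\pi}_{t_k}$ depends on $m$ only through $m_0,\dots,m_{k-1}$. By Lemma \ref{gron}, \eqref{ZV} and \eqref{U}, bounds on the fuel and on the flow imply bounds on all moments of the state. We can therefore choose constants $D_0,\dots,D_n$ recursively with the following property. If $\int|z|^{p+1}dm_j\le D_j$ for all $j<k$, then $\E[|Z^{m,\pi}_{t_k}|^{p+1}|\mc G^n_k]\le D_k$ for all $\pi\in\mc U_n$.

Let $\mc K$ be the set of $m$ with $\int|z|^{p+1}dm_k\le D_k$ for all $k$. It is non-empty, convex and compact, and on it the $\mc P_p$-topology agrees with the weak topology.

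\textbf{Step 2. \emph{Equicontinuity.}} By Lemma \ref{path}(i), \ref{A1} and Gronwall's lemma,
\[
\E\|\bar Z^{m',\pi}-\bar Z^{m,\pi}\|_\infty^2\le C_n\,\E\int_0^T\big|(b,\sigma)(t,\mu^{m'}_t,Z^{m,\pi}_t)-(b,\sigma)(t,\mu^m_t,Z^{m,\pi}_t)\big|^2dt.
\]
On $\{\|\bar Z^{m,\pi}\|_\infty\le N\}$ we bound the integrand by its supremum over $|z|\le N$. The resulting term does not involve $\pi$, and it vanishes as $m'\to m$ in $\mc K$ by dominated convergence. By the moment bounds, the complementary event contributes at most $C_n/N$. So the left-hand side tends to zero uniformly in $\pi\in\mc U_n$.

The functions $g$, $c$ and $f(t,\cdot)$ are uniformly continuous on compact sets. The same splitting, together with \eqref{Rbound}, thus shows that $J(\mu^{m'},\pi)\to J(\mu^m,\pi)$ uniformly in $\pi\in\mc U_n$. In particular, $v(m)=\sup_{\pi\in\mc U_n}J(\mu^m,\pi)$ is finite and continuous on $\mc K$.

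\textbf{Step 3. \emph{The fixed point.}} The open sets $\{m:J(\mu^m,\pi)>v(m)-1/n\}$, $\pi\in\mc U_n$, cover $\mc K$. Take a finite subcover, indexed by $\pi_1,\dots,\pi_N$, and a subordinate continuous partition of unity $(\chi_i)$. The map
\[
m\mapsto\Big(\sum_i\chi_i(m)\,\mc L(Z^{m,\pi_i}_{t_k}|\mc G^n_k)\Big)_{k=0,\dots,n}
\]
is continuous from $\mc K$ to $\mc K$. By the Schauder--Tychonoff theorem it has a fixed point $m$.

Use $\vartheta'$ to draw an index $I$ with $\P(I=i)=\chi_i(m)$, and put $\mu^n=\mu^m$ and $\pi^n=\pi_I$. Then $m_k=\mc L(Z^n_{t_k}|\mc G^n_k)$. Since the increments of $B$ after $t_k$ are independent of $\mc F_{t_k}$, this is (i). Moreover, $J(\mu^n,\pi^n)\ge v(m)-1/n$. If $C_2(1+K)\le n$, then $\mc T_K\pi^n$ is a mixture of the controls $\mc T_K\pi_i$, which lie in $\mc U_n$ by \eqref{fuel}. Its reward is therefore at most $v(m)$. This proves (ii).
\end{proof}

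\subsection{The unbounded case}

\begin{lemma}\label{ui}
The sequences $((Z^{n,*})^p)_n$ and $((\mu^{n,*})^p)_n$ are uniformly integrable.
\end{lemma}

\begin{proof}
By Lemma \ref{finite}, Proposition \ref{rev} applies with $\mc G=\mc G^n$ and $\varepsilon=1/n$ whenever $C_2(1+K)\le n$. The choice $K=0$ shows that $\sup_n\E(Z^{n,*})^p<\infty$. For $N>1$ and $n\ge C_2(1+N^2)$, choose $K$ by \eqref{level} with $S=Z^{n,*}$ and $e=p$. Then
\[
\E[(Z^{n,*})^p;Z^{n,*}\ge N^2]\le\frac C{\log N}+\frac Cn.
\]
This proves the first claim. The second follows from \eqref{cons}.
\end{proof}

Let $\mc X=C([0,T];\R^{d_1})\times C([0,T];\R^d)\times\Pi$, and define
\[
\Theta^n=(W,Y^n,\pi^n),\qquad M^n=\mc L(\Theta^n|\mc G^n).
\]
We have $\ell(\pi^n)\le Z^{n,*}$ and $\|Y^n\|_\infty\le(1+L)Z^{n,*}$. By Lemmas \ref{ui} and \ref{stab}, the sequence $(\Theta^n)$ is tight and $(\|\Theta^n\|_\infty^p)$ is uniformly integrable. So there are compact sets $\mc X_j\subseteq\mc X$ with $\sup_n\E[1+\|\Theta^n\|^p_\infty;\Theta^n\notin\mc X_j]\le4^{-j}$. The set
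\[
\Big\{M:\int_{\mc X\setminus\mc X_j}(1+\|\cdot\|_\infty^p)dM\le2^{-j}\text{ for all }j\ge j_0\Big\}
\]
is compact in $\mc P_p(\mc X)$, and it contains $M^n$ with probability at least $1-2^{1-j_0}$. Hence $(M^n)$ is tight in $\mc P_p(\mc X)$. We fix a subsequence along which
\[
(B,M^n,\Theta^n)\to(B,M,\Theta)\quad\text{in law},\qquad\Theta=(W,Y,\pi).
\]

Regard $z_t$ as a map on $\mc X$ and put $\mu_t=M\circ z_t^{-1}$. This flow is c\`adl\`ag by dominated convergence. Also, $\mu^n_t=M^n\circ z_{\lfloor t\rfloor_n}^{-1}$. If deterministic measures $Q_n$ converge to $Q$ in $\mc P_p(\mc X)$, then Lemma \ref{path} shows that $Q_n\circ z_{\lfloor t\rfloor_n}^{-1}\to Q\circ z_t^{-1}$ in $\mc P_p(\mc Z)$ for $t=T$ and for all but countably many other $t$. Therefore $\mu^n\to\mu$ in law in $\mathbb L$, jointly with the variables above. By Lemma \ref{stab}(i), $Y$ solves \eqref{Y} for $(\bW,\mu,\pi)$, and $R^n\to R$ in law. By \eqref{Rbound} and Lemma \ref{ui}, the positive parts of the $R^n$ are uniformly integrable. Fatou's lemma gives
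\begin{equation}\label{usc}
\limsup_nJ(\mu^n,\pi^n)\le J(\mu,\pi).
\end{equation}

For $(w,y,\pi)\in\mc X$ put $(w,y,\pi)_{[t]}=(w_{\cdot\wedge t},y_{\cdot\wedge t},\pi_{[t]})$. Let $M_{[t]}$ be the image of $M$ under this map; such images carry the weak topology. Define
\[
\mc G_t=\sigma(B_{\cdot\wedge t},M_{[t]}),\qquad\mc F^0_t=\mc G_t\vee\sigma(\Theta_{[t]}),
\]
and let $\mathbb F$ be the usual augmentation of $(\mc F^0_t)_t$. Let $\mathbb T$ be the set of $t\in(0,T)$ at which $\pi$ a.s.\ does not jump. Its complement in $(0,T)$ is countable.

\begin{lemma}\label{env}
$(\mathbb G,B,W,\mu)$ is an environment, $\mathbb F$ satisfies \eqref{compat}, and $M=\mc L(\Theta|\mc G_T)$. For any finitely many $t\in\mathbb T$, the measures $M^n_{[t]}$ converge in law to $M_{[t]}$, jointly with $(B,M^n,\Theta^n,\mu^n)$.
\end{lemma}

\begin{proof}
For bounded continuous $\varphi,\psi$ we have $\E[\varphi(\Theta^n)\psi(B^n,M^n)]=\E[M^n(\varphi)\psi(B^n,M^n)]$. Passing to the limit gives $M=\mc L(\Theta|B,M)=\mc L(\Theta|\mc G_T)$. The first marginal of each $M^n$, and hence of $M$, is Wiener measure. So $W$ is independent of $\mc G_T$.

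Let $t\in\mathbb T$. Almost surely, $M$ gives no mass to paths that jump at $t$. By Lemma \ref{path}(ii), the map $Q\mapsto Q_{[t]}$ is a.s.\ continuous at $M$. This proves the joint convergence.

For $t_k\ge t$ we have $M^n_{[t]}=\mc L(\Theta^n_{[t]}|\mc G^n_k)$. Hence, for each $s\in(t,T]$,
\begin{equation}\label{delay}
M^n_{[t]}\text{ is $\sigma(B_{\cdot\wedge s})$-measurable for all large }n.
\end{equation}
In the limit, $\mc G_t$ is independent of the increments of $B$ after $s$. Since $B$ is continuous and $\mathbb T$ is dense, $B$ is a $\mathbb G$-Brownian motion. By Lemma \ref{path}(i), $\mu_t$ is a function of $M_{[t]}$, and $\E(\mu^*)^p\le\E(Z^*)^p<\infty$. So we have an environment.

It remains to prove \eqref{compat}. Let $t\in\mathbb T$. Let $\varphi$ be a bounded continuous function of $(w,y,\pi)_{[t]}$, and let $\psi$ be a bounded continuous function of the increments of $w$ after $t$, with Wiener mean $\bar\psi$. In the $n$-th game these increments are independent of $(B,\Theta^n_{[t]})$, so $M^n(\varphi\psi)=M^n(\varphi)\bar\psi$. Therefore $M(\varphi\psi)=M(\varphi)\bar\psi$ a.s. Let $G$ and $G'$ be bounded, with $G$ measurable for $\mc G_T$ and $G'$ for $\mc G_t$. As $M(\varphi)$ is $\mc G_t$-measurable,
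\[
\E[G'\varphi(\Theta)\,G\psi(W)]=\bar\psi\,\E[G'M(\varphi)G]=\bar\psi\,\E\big[G'M(\varphi)\E[G|\mc G_t]\big]=\bar\psi\,\E\big[G'\varphi(\Theta)\E[G|\mc G_t]\big].
\]
Thus $\E[G\psi(W)|\mc F^0_t]=\bar\psi\,\E[G|\mc G_t]$. Multiplying by bounded functions of $W_{\cdot\wedge t}$ and applying the monotone class theorem, we obtain
\[
\E[H|\mc F^0_t]=\E[H|\mc G_t\vee\sigma(W_{\cdot\wedge t})]
\]
for all bounded $\mc H_T$-measurable $H$. Backward martingale convergence along $\mathbb T$ gives \eqref{compat} for every $t<T$. For $t=T$ there is nothing to prove.
\end{proof}

A deviation in the limit game may use information contained in $M$ that is not generated by $B$. Some of this information may arrive only at time $T$, when the player can still jump. The next lemma transfers such deviations to the approximating games. It is proved in Appendix \ref{appB}.

\begin{lemma}\label{dense}
Let $(\bW,\mu,\pi')$ be a system on an extension of the environment of Lemma \ref{env}, with $\ell(\pi')$ bounded. For every $\varepsilon>0$ there are $\hat\pi^n\in\mc U_n$, defined for large $n$, such that $\liminf_nJ(\mu^n,\hat\pi^n)\ge J(\mu,\pi')-\varepsilon$.
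\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Let $Z$ be the state of the limit system $(\bW,\mu,\pi)$. By Lemma \ref{env} and Proposition \ref{equiv}(i), it is an admissible control with $\mu_t=\mc L(Z_t|\mc G_T)$ and $J(\mu,Z)\ge J(\mu,\pi)$.

Let $\pi'$ be as in Lemma \ref{dense}. That lemma, Lemma \ref{finite}(ii) and \eqref{usc} give
\[
J(\mu,\pi')-\varepsilon\le\liminf_nJ(\mu^n,\hat\pi^n)\le\limsup_nJ(\mu^n,\pi^n)\le J(\mu,\pi).
\]
So $J(\mu,\pi')\le J(\mu,\pi)$. By Lemma \ref{trunc}, this remains true when $\ell(\pi')$ is unbounded. By Proposition \ref{equiv}(ii), every admissible control on every extension has the reward of some such $\pi'$. Hence $Z$ is optimal. If $d_0=0$, all $M^n$ are deterministic. Then so is $M$, and $\mathbb G$ is trivial.

(ii) Represent any equilibrium by a system as in Proposition \ref{equiv}(ii). Then \eqref{cons} holds with $\mc G=\mc G_T$. By optimality and Proposition \ref{equiv}(i), $J(\mu,\pi)\ge J(\mu,\mc T_K\pi)$ for every $K$. Put $S=(Z^*)^p$. Proposition \ref{rev} with $\varepsilon=0$ gives a constant $C$, depending only on the data, such that
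\[
\E S\le C,\qquad\E[S;S\ge k]\le Ck\,\P(S\ge k)\quad\text{for }k\ge1.
\]
Multiply the second inequality by $\eta k^{\eta-1}$, where $\eta=1/(2C)$, and integrate over $k\in[1,N]$. This yields
\[
\E[S(S\wedge N)^\eta]-\E S\le C\eta\,\E(S\wedge N)^{1+\eta}\le\tfrac12\E[S(S\wedge N)^\eta].
\]
Rearranging and letting $N\to\infty$ gives $\E S^{1+\eta}\le2C$. The claim follows with $p'=p(1+\eta)$.
\end{proof}

\section{Conclusion}\label{sec:con}

Under the growth and exit conditions of Section \ref{sec:game} and the smallness condition \eqref{small}, a control penalty of any positive order yields weak equilibria in MFGs with singular controls, non-linear jump impact and common noise. No structural condition on the jumps is needed beyond the exit condition, which is void for $q=p$. Uniform integrability comes from optimality against truncations, so no gap between the order of the penalty and that of the interaction is required.

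Several questions remain open. Example \ref{exsharp} shows that $\Lambda$ cannot be smaller than one, but we have not determined its best value. We do not know whether the exit condition is necessary when $q>p$. We have not addressed uniqueness, adaptedness of the flow to the common noise, or the relation to games with finitely many players.

\appendix

\section{Proof of Lemma \ref{stab}}\label{appA}

Write $b^n_s,\sigma^n_s,f^n_s$ for the coefficients evaluated at $(s,\mu^n_s,Z^n_s)$. By \eqref{mom} with $K=0$, the variables $Z^{n,*}$ and $\mu^{n,*}$ are tight. By the growth conditions, so are the suprema of $|b^n|$, $|\sigma^n|$ and $|f^n|$ over $[0,T]$. Outside events of uniformly small probability, the $Y^n$ thus agree with It\^o processes with uniformly bounded coefficients. Kolmogorov's criterion shows that $(Y^n)$ is tight.

(i) Take any subsequence. By passing to a further subsequence and using Skorokhod's representation, we may assume that $(\bW^n,\mu^n,\pi^n,Y^n)\to(\bW,\mu,\pi,Y')$ almost surely. Each $Y^n$ still solves \eqref{Y} in the augmented natural filtration of its system. Fatou's lemma gives $\E[\ell(\pi)^p+(\mu^*)^p]<\infty$.

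For all but countably many $t<T$, the path $\pi$ a.s.\ does not jump at $t$. For these $t$, Lemma \ref{path}(ii) gives
\[
(\bW^n_{\cdot\wedge t},\mu^n|_{[0,t)},\pi^n_{[t]},Y^n_{\cdot\wedge t})\to(\bW_{\cdot\wedge t},\mu|_{[0,t)},\pi_{[t]},Y'_{\cdot\wedge t})\quad\text{a.s.}
\]
So the limit is independent of the increments of $\bW$ after $t$. As these times are dense, $\bW$ is a Brownian motion for the usual augmentation of the filtration generated by $(\bW_t,\mu_t,\pi_{[t]},Y'_t)_t$.

By Lemma \ref{path}, the control costs converge a.s., and $Z^n_t\to z_t(Y',\pi)$ for $t=T$ and for almost every $t$. Hence $(b^n,\sigma^n,f^n)$ converges in $dt\otimes\P$-measure to the coefficients $(b',\sigma',f')$ evaluated at $(s,\mu_s,z_s(Y',\pi))$. Since the suprema are tight, the convergence holds in $L^2(0,T)$, in probability.

The stochastic integrals converge by a classical argument, which we recall. Take a grid of mesh $h$. Let $P_h$ replace a function on each cell by its average over the preceding cell, and by zero on the first cell. Then $P_h$ is a contraction of $L^2(0,T)$, it preserves adaptedness, and it converges strongly to the identity as $h\to0$. For fixed $h$, the finite sums $\int_0^tP_h\sigma^nd\bW^n$ converge in probability to $\int_0^tP_h\sigma'd\bW$. The errors are controlled by
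\[
\|\sigma^n-P_h\sigma^n\|_{L^2}\le2\|\sigma^n-\sigma'\|_{L^2}+\|\sigma'-P_h\sigma'\|_{L^2}
\]
and by the inequality $\P(|\int_0^tH\,d\bW|>\varepsilon)\le\eta^2/\varepsilon^2+\P(\|H\|_{L^2}>\eta)$, which holds for any Brownian motion and progressive integrand. Letting $n\to\infty$ and then $h\to0$ shows that $\int_0^t\sigma^nd\bW^n\to\int_0^t\sigma'd\bW$ in probability.

Thus $Y'$ solves \eqref{Y}, so $Y'=Y$, and $R^n\to R$ in probability. The limit law does not depend on the subsequence, which proves (i).

(ii) By \eqref{mom} with $e=q$ and $K=0$, the moments $\E(Z^{n,*})^q$ are bounded. For $N>1$, choose $K$ by \eqref{level} with $S=Z^{n,*}$ and $e=q$. Then \eqref{mom} gives
\[
\E[(Z^{n,*})^q;Z^{n,*}\ge N^2]\le\frac C{\log N}+C\,\E[(\mu^{n,*})^p;Z^{n,*}\ge N],
\]
with $C$ independent of $n$ and $N$. The right-hand side tends to zero uniformly in $n$ as $N\to\infty$. By \eqref{Rbound}, the $R^n$ are uniformly integrable, and (ii) follows from (i). \qed

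\section{Proof of Lemma \ref{dense}}\label{appB}

Let $\ell(\pi')\le k$, and let $\mc J_k$ be the compact set of paths in $\mc J$ of length at most $k$.

\textbf{Step 1. \emph{Delaying the control.}} Fix $N\ge2$, and put $s_i=iT/N$ and $h=2T/N$. For $1\le i\le N$, take the piece of $\bar\xi'$ traced on $[r'_{s_{i-1}},r'_{s_i}]$, or on $[0,r'_{s_1}]$ if $i=1$. Shift it to the origin and parametrise it by length. The result $\zeta_i\in\mc J_k$ is $\mc F_{s_i}$-measurable.

Let $\Gamma(\zeta_1,\dots,\zeta_N)\in\Pi$ be the parametrisation that traces $\zeta_i$ instantaneously at time $s_{i+1}\wedge T$, in the order of the indices, and uses no other fuel. The map $\Gamma:\mc J_k^N\to\Pi$ is continuous.

Write $\pi''=\Gamma(\zeta_1,\dots,\zeta_N)$. It is adapted and uses each unit of fuel at most $h$ later than $\pi'$. Hence $r''_t\le r'_t\le r''_{(t+h)\wedge T}$, and so $0\le\bar r''-\bar r'\le h$. The paths $\bar\xi'$ and $\bar\xi''$ run along the same curve, and their positions in arc length differ by $|\bar r'-\bar r''|$. Therefore $\|\pi''-\pi'\|_\infty\le2h$. By Lemma \ref{stab}(ii), we can fix $N$ such that $J(\mu,\pi'')\ge J(\mu,\pi')-\varepsilon/2$.

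\textbf{Step 2. \emph{A feedback representation.}} Choose $s_i'\in\mathbb T\cap(s_i,s_{i+1})$ for $i<N$, let $s'_N=T$, and put
\[
O_i=(\bW_{\cdot\wedge s'_i},M_{[s'_i]}).
\]
Each $O_i$ determines $O_1,\dots,O_{i-1}$. Up to null sets, $\mc H_{s_i}\subseteq\sigma(O_i)\subseteq\sigma(O_N)=\mc H_T$. By \eqref{compat}, $(\zeta_1,\dots,\zeta_i)$ is conditionally independent of $O_N$ given $O_i$. So the conditional law of $\zeta_i$ given $(O_N,\zeta_1,\dots,\zeta_{i-1})$ depends only on $(O_i,\zeta_1,\dots,\zeta_{i-1})$.

Let $\vartheta$ be uniform and independent of $O_N$. Split it into $N$ independent uniform variables and use them to sample these conditional laws successively. This gives $\mc J_k$-valued Borel maps $\varphi_i$ such that
\[
(O_N,\zeta_1,\dots,\zeta_N)\quad\text{and}\quad\big(O_N,\varphi_1(O_1,\vartheta),\dots,\varphi_N(O_N,\vartheta)\big)
\]
have the same law. Hence $\hat\pi=\Gamma((\varphi_i(O_i,\vartheta))_i)$ has the same reward as $\pi''$.

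The Borel sets whose boundary is $\mc L(O_i,\vartheta)$-null form an algebra that generates the Borel $\sigma$-field. Each $\varphi_i$ is therefore a limit in probability of $\mc J_k$-valued maps with finite range that are $\mc L(O_i,\vartheta)$-a.e.\ continuous. By Lemma \ref{stab}(ii), we may replace the $\varphi_i$ by such maps and keep $J(\mu,\hat\pi)\ge J(\mu,\pi')-\varepsilon$.

\textbf{Step 3. \emph{Transfer to the approximating games.}} In the $n$-th game, put
\[
O^n_i=(\bW_{\cdot\wedge s_i'},M^n_{[s_i']}),\qquad\hat\pi^n=\Gamma\big((\varphi_i(O^n_i,\vartheta))_i\big).
\]
For $i<N$ and large $n$, the variable $O^n_i$ is a function of $\bW_{\cdot\wedge s_{i+1}}$ by \eqref{delay}. The variable $O^n_N$ is a function of $\bW$ and is used only at time $T$. Since $\ell(\hat\pi^n)\le Nk$, we have $\hat\pi^n\in\mc U_n$ for large $n$.

The variable $\vartheta$ is independent of $(\bW,M^n)$. By Lemma \ref{env} and the continuous mapping theorem, $(\bW,\mu^n,\hat\pi^n)\to(\bW,\mu,\hat\pi)$ in law. Lemmas \ref{ui} and \ref{stab}(ii) now give $J(\mu^n,\hat\pi^n)\to J(\mu,\hat\pi)\ge J(\mu,\pi')-\varepsilon$. \qed

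\end{document}
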